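\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\SM}{\mathbf{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

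\title{Fast Karhunen--Lo\`eve transforms for non-separable\\
two-dimensional sources with monotone spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a fast factorization of the Karhunen--Lo\`eve transform (KLT)
of an $n\times n$ block of a stationary two-dimensional source,
without assuming separability. The covariance is required to decay
exponentially and to be even in each coordinate, and the spectral
density to have a nonzero derivative with respect to the cosine of
each frequency. The class contains the isotropic image model
$\rho^{\sqrt{t_1^2+t_2^2}}$, the sampled Mat\'ern fields, and the
first-order Gauss--Markov fields. Let $N=n^2$. For every accuracy
$\eps\in(0,\frac12]$, one two-dimensional sine transform and
$O(N\log^4(1/\eps))$ further operations with precomputed constants
apply, to within $\eps$, an orthogonal matrix that diagonalizes the
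block covariance up to $\eps$ in operator norm. The implied constant
depends only on the source. For the isotropic model, no separable
transform gets below a fixed error on large blocks, and the boundary
corrections used in one dimension lead to about $N^{3/2}$ operations.
The construction rests on a pair of coupled phase equations. They
define a local filter that removes the effect of all four edges of the
block at once. What remains is confined to the corners and has
numerical rank $O(\log^2(1/\eps))$, whatever the size of the block.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The theory of transform coding is built on the one-dimensional AR(1)
source, whose KLT was found by Ray and Driver~\cite{raydriver} and is
approximated by the discrete cosine transform (DCT)~\cite{anr}. It is
usually carried over to images by assuming the separable covariance
$\rho^{|t_1|+|t_2|}$, whose KLT acts on rows and columns
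independently. The standard non-separable alternative is the isotropic
covariance $\rho^{\sqrt{t_1^2+t_2^2}}$~\cite{jainbook}. Its KLT on an
$n\times n$ block is a dense matrix of order $N=n^2$. Fast sinusoidal
transforms do diagonalize certain Markov image models, but only after
one conditions on the boundary values or imposes special boundary
conditions~\cite{jain1976,moura}, and this changes the covariance of
the block. For the stationary covariance itself, current methods use
Kronecker approximations~\cite{sarkar} or compute eigenvectors by
FFT-accelerated iteration~\cite{wildt}. To our knowledge, no
near-linear algorithm has been available for applying the full
eigenbasis of such a model.

In one dimension the situation has recently changed.
Reznik~\cite{reznikdirect,reznikexact} factored the AR(1) KLT, in
particular as a fixed DCT flow graph followed by eigenvector matrices
of diagonal-plus-rank-one matrices. These corrections have Cauchy form
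and can be applied rapidly to any prescribed accuracy. The same device
underlies the DCT+ transforms of Fern\'andez-Mendui\~na, Pavez, and
Ortega~\cite{dctplus}. It has been extended to AR($p$)
sources~\cite{reznikarp} and to all rational
spectra~\cite{thornton}. Each of these constructions works because an
interval has only two boundary points, so that the covariance or its
inverse is within bounded rank of a matrix with a known fast
eigenbasis.

An image block has a boundary of length about $4n$. The same argument
now produces a perturbation whose rank is of order $n$, hence about
$n$ Cauchy stages and, up to logarithms, $N^{3/2}$ operations. Changing
the row and column transforms cannot remove the difficulty. For the
isotropic model, every separable transform leaves an error bounded
away from zero (Proposition~\ref{prop:nogo}).

We show that the edges can be absorbed into the core transform, so
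that only the corners need correction. We work with \emph{monotone
sources}: the covariance decays exponentially and is even in each
coordinate, and the spectral density has a nonzero derivative with
respect to each of $\cos\omega_1$ and $\cos\omega_2$. Let $\R$ be the
covariance of the block. Our result (Theorem~\ref{thm:main}) is that
for every $\eps\in(0,\frac12]$ there are an orthogonal $\W$ and a
diagonal $\Lambda'$ with $\|\W\R\W^T-\Lambda'\|\le\eps$ and, for
blocks above a size fixed by the source,
\begin{equation}
\W\;=\;\Q_K\cdots\Q_1\big(\SM\,\HH_L^T+\Z^T\big)+O(\eps),
\qquad L=O\big(\log\tfrac1\eps\big),\quad K=O(L^2).
\label{eq:mainres}
\end{equation}
Here $\HH_L$ is a spatially varying filter of radius $L$, $\SM$ is the
two-dimensional DST-I, $\Z$ has rank $O(L^2)$, and each $\Q_j$
diagonalizes a diagonal-plus-rank-one matrix. The cost is one sine
transform plus $O(N\log^4(1/\eps))$ operations. Accuracy is meant in
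the backward sense customary for eigenproblems: $\W$ is the exact KLT
of a matrix within $\eps$ of $\R$. One may take $\eps=N^{-A}$ for any
fixed $A$, far below the mean eigenvalue spacing, at a total cost of
$O(N\log^4N)$.

The starting point is the phase equation
$(n+1)\omega+2\theta(\omega)=m\pi$ of~\cite{reznikdirect,reznikexact}.
For a non-separable source, the phase acquired at an edge also depends
on the frequency along that edge. There are therefore two coupled
equations. We prove that their $n^2$ solutions give a system of modes
that resolves both the identity and the covariance, with errors
decaying exponentially away from the four corners
(Theorem~\ref{thm:corner}). We also prove that this system is the
sine basis passed through a local filter (Lemma~\ref{lem:local}).

Several ingredients have a history. The half-line modes are those of
the Wiener--Hopf spectral theory of Toeplitz
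operators~\cite{rosenblum}, and one-dimensional phase equations for
unimodal spectra appear in~\cite{bgm,dik}. Coupled quantization
conditions on rectangles go back to the asymptotic methods of Keller
and Rubinow~\cite{keller} and Bolotin~\cite{bolotin}. That two
half-plane problems govern a quarter-plane Toeplitz operator modulo
compact operators is familiar from Fredholm
theory~\cite{douglashowe}. The corrections $\Q_j$ are those of
divide-and-conquer eigensolvers~\cite{bunch,cuppen,gu}. The new parts
are the corner estimate for the whole system of modes, its realization
by a local filter, and the resulting algorithm.

Sec.~\ref{sec:prelim} defines the sources and rules out separable
transforms. Sec.~\ref{sec:phase} constructs the modes and their phase
equations. Sec.~\ref{sec:fact} derives the factorization,
Sec.~\ref{sec:impl} implements it and counts operations, and
Sec.~\ref{sec:concl} concludes.

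\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Matrices of order $N=n^2$ are indexed by the block
$\mathcal B=\{1,\dots,n\}^2$. The subscript $a\in\{1,2\}$ selects a
coordinate. We write $|t|=|t_1|+|t_2|$, and $\|\cdot\|$ is the
operator norm. The distance of a pixel from the corners is measured by
\[
d(p)=\sum_{a=1}^2\min(p_a,\,n+1-p_a)\;\le\;n+1 .
\]
With the grid $\kappa_m=\pi m/(n+1)$, $m\in\mathbb Z^2$, the
two-dimensional DST-I is
\[
[\SM]_{p,m}=\frac{2}{n+1}\,\sin(p_1\kappa_{m,1})\sin(p_2\kappa_{m,2}),
\qquad p,m\in\mathcal B .
\]
It is symmetric and orthogonal, and costs $O(N\log N)$ operations. An
operation is a real addition, a subtraction, or a multiplication by a
precomputed constant, performed exactly.

Periodic means $2\pi$-periodic in each variable, and
$\mathcal D_\delta=\{\omega\in\mathbb C^2:
|\mathrm{Im}\,\omega_a|\le\delta,\ a=1,2\}$. A periodic function that
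is holomorphic and bounded on $\mathcal D_\delta$ has Fourier
coefficients $O(e^{-\delta|t|})$, as one sees by shifting contours.
The positive constants $C,c$, and those implied by $O(\cdot)$, depend
only on the source and may change from line to line.

\subsection{Monotone sources}

Let $r:\mathbb Z^2\to\mathbb R$ be a stationary covariance, and let
$\R=[r(p-q)]_{p,q\in\mathcal B}$. Assume first that
\begin{equation}
r(\pm t_1,\pm t_2)=r(t_1,t_2),\qquad |r(t)|\le Ce^{-c|t|}.
\label{eq:decay}
\end{equation}
The spectral density then has the form
\[
f(\omega)=\sum_t r(t)\cos(t_1\omega_1)\cos(t_2\omega_2)
=s(\cos\omega_1,\cos\omega_2),
\]
where $s$ is a Chebyshev series holomorphic in a neighborhood of
$[-1,1]^2$. We call the source \emph{monotone} if, in addition,
\begin{equation}
\frac{\partial s}{\partial x_1}\ne0
\quad\text{and}\quad
\frac{\partial s}{\partial x_2}\ne0
\qquad\text{on }[-1,1]^2 .
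\label{eq:monotone}
\end{equation}
An immediate example is the first-order Gauss--Markov field,
$s(x)=(1-\gamma_1x_1-\gamma_2x_2)^{-1}$ with $\gamma_1\gamma_2\ne0$
and $|\gamma_1|+|\gamma_2|<1$. Adding white noise preserves
monotonicity. The next statement supplies the usual isotropic models.

\begin{proposition}[Gaussian mixtures]
\label{prop:examples}
Let $r(t)=\int e^{-\tau_1t_1^2-\tau_2t_2^2}\,d\mu(\tau)$, where $\mu$
is a nonzero finite positive measure on $(0,\infty)^2$. If $r$ decays
exponentially, the source is monotone. In particular,
$\rho^{\sqrt{t_1^2+t_2^2}}$ is monotone for every $\rho\in(0,1)$, and
so is every Mat\'ern covariance sampled on $\mathbb Z^2$.
\end{proposition}

\begin{proof}
Since $\sum_tr(t)<\infty$, Fubini's theorem gives
$s(x)=\int\vartheta_{\tau_1}(x_1)\vartheta_{\tau_2}(x_2)\,d\mu$, where
$\vartheta_\tau(\cos\xi)=\sum_{t\in\mathbb Z}e^{-\tau t^2}\cos t\xi$.
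By Jacobi's triple product, with $u=e^{-\tau}$,
\[
\vartheta_\tau(x)=\prod_{\ell\ge1}
(1-u^{2\ell})\big(1+2u^{2\ell-1}x+u^{4\ell-2}\big).
\]
Thus $\vartheta_\tau>0$ and $\vartheta_\tau'>0$ on $[-1,1]$. Fatou's
lemma, applied to difference quotients, yields
$\partial s/\partial x_1\ge
\int\vartheta'_{\tau_1}\vartheta_{\tau_2}\,d\mu>0$, and likewise for
$x_2$. The Mat\'ern covariance with smoothness $\nu>0$ and scale
$\gamma>0$ arises from the density proportional to
$\tau^{-\nu-1}e^{-\gamma^2/(4\tau)}$ on the diagonal $\tau_1=\tau_2$.
The case $\nu=\frac12$, $\gamma=-\ln\rho$ is
$\rho^{\sqrt{t_1^2+t_2^2}}$.
\end{proof}

\subsection{Why separable transforms do not suffice}

Toeplitz matrices rarely commute~\cite{brownhalmos}. This excludes the
two-dimensional DCT and every other row--column transform.

\begin{proposition}[Separable transforms]
\label{prop:nogo}
Assume \eqref{eq:decay}, and suppose that
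$\Delta=r(1,0)\,r(2,1)-r(1,1)\,r(2,0)\ne0$. There is $c>0$ such that,
for all large $n$, all orthogonal $\U,\V$ of order $n$, and all
diagonal $\D$,
\[
\big\|(\U\otimes\V)\,\R\,(\U\otimes\V)^T-\D\big\|\ge c .
\]
This applies to the isotropic model, for which
$\Delta=\rho^{1+\sqrt5}-\rho^{2+\sqrt2}$.
\end{proposition}

\begin{proof}
Call the norm $\eps$. For $y=0,1$, the order-$n$ Toeplitz matrix
$\A_y=[r(i-j,y)]_{i,j}$ equals
$(\I\otimes e_{1+y})^T\R\,(\I\otimes e_1)$. It is therefore within
$\eps$ of $\U^T\D_y\U$, where
$\D_y=(\I\otimes\V e_{1+y})^T\D\,(\I\otimes\V e_1)$ is diagonal. These
two approximants commute, so $\E=\A_0\A_1-\A_1\A_0$ has norm at most
$4\eps\|\R\|+2\eps^2$, with $\|\R\|\le\max f$. On the other hand,
the sums defining $[\E]_{2,3}$ and $[\E]_{1,2}$ differ only in their
end terms, and
\[
[\E]_{2,3}-[\E]_{1,2}
=\Delta-\big(r(n{-}1,0)\,r(n{-}2,1)-r(n{-}1,1)\,r(n{-}2,0)\big)
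\longrightarrow\Delta .\qedhere
\]
\end{proof}

\section{Edge modes and the coupled phase equations}
\label{sec:phase}

From now on the source is monotone.

\subsection{One edge}

Fix the frequency $\omega_2$ along an edge. Across the edge, the
covariance acts as the semi-infinite Toeplitz matrix
\[
[\T(\omega_2)]_{p,q}=\frac1{2\pi}\int_{-\pi}^{\pi}
f(\xi,\omega_2)\cos\big((p-q)\xi\big)\,d\xi,\qquad p,q\ge1 .
\]
To find its modes, write
\begin{equation}
f(\xi,\omega_2)-f(\omega)=\pm(\cos\xi-\cos\omega_1)\,b_1(\xi;\omega),
\label{eq:divdiff}
\end{equation}
where
\[
b_1(\xi;\omega)=\Big|\int_0^1\frac{\partial s}{\partial x_1}
\big(u\cos\xi+(1-u)\cos\omega_1,\ \cos\omega_2\big)\,du\Big| .
\]
By \eqref{eq:monotone}, the sign is constant and $b_1$ is positive. It
is also real-analytic, periodic, and even in each of its three
arguments. Expand
$\log b_1=\beta_0(\omega)+2\sum_{\ell\ge1}\beta_\ell(\omega)\cos\ell\xi$
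and put
\begin{equation}
g(z)=\exp\Big(-\sum_{\ell\ge1}\beta_\ell z^\ell\Big)
=\sum_{\ell\ge0}g_\ell(\omega)z^\ell,
\qquad\text{so that}\qquad
b_1=\frac{e^{\beta_0}}{g(e^{\ii\xi})\,g(e^{-\ii\xi})}.
\label{eq:wh}
\end{equation}
The \emph{edge phase}, a normalization factor, and the \emph{edge
mode} are
\begin{equation}
\begin{gathered}
\theta_1(\omega)=\sum_{\ell\ge1}\beta_\ell(\omega)\sin\ell\omega_1,
\qquad
\alpha_1(\omega)=\exp\sum_{\ell\ge1}\beta_\ell(\omega)\cos\ell\omega_1,\\
\varphi_1(p;\omega)=\alpha_1(\omega)\sum_{\ell=0}^{p-1}
g_\ell(\omega)\sin\big((p-\ell)\omega_1\big),\qquad p\ge1 .
\end{gathered}
\label{eq:modes}
\end{equation}
Exchanging the coordinates defines $b_2,\theta_2,\varphi_2$. Both
$\theta_a$ and $\varphi_a$ are periodic, odd in $\omega_a$, and even
in the other frequency. We fix $\delta>0$ such that $f$, $\log b_1$,
and $\log b_2$ are holomorphic and bounded when all their arguments
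have imaginary parts of modulus at most $4\delta$.

\begin{lemma}[Edge modes]
\label{lem:modes}
On $\mathcal D_{2\delta}$, the phase $\theta_a$ is holomorphic and
bounded, and
\begin{equation}
\varphi_a(p;\omega)=\sin\big(p\omega_a+\theta_a(\omega)\big)
+\eta_a(p;\omega),\qquad |\eta_a(p;\omega)|\le Ce^{-3\delta p},
\label{eq:layer}
\end{equation}
with $\eta_a$ holomorphic and periodic. For real $\omega$, the bounded
sequence $\varphi_1(\cdot\,;\omega)$ satisfies
$\T(\omega_2)\varphi_1=f(\omega)\varphi_1$, and symmetrically for
$\varphi_2$.
\end{lemma}

\begin{proof}
Take $a=1$. On $\mathcal D_{2\delta}$ we have
$|\beta_\ell|\le Ce^{-4\delta\ell}$. Hence $\theta_1$ and $\alpha_1$
are bounded, $g$ and $1/g$ are bounded for $|z|\le e^{3\delta}$, and
$|g_\ell|\le Ce^{-3\delta\ell}$. Since
$\alpha_1g(e^{\mp\ii\omega_1})=e^{\pm\ii\theta_1}$, extending the sum
in \eqref{eq:modes} to all $\ell\ge0$ gives
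$\sin(p\omega_1+\theta_1)$. Therefore
\[
\eta_1(p;\omega)=\alpha_1\sum_{\ell\ge p}g_\ell\sin\big((\ell-p)\omega_1\big),
\qquad
|\eta_1|\le C\sum_{\ell\ge p}e^{-3\delta\ell}e^{2\delta(\ell-p)}
\le Ce^{-3\delta p}.
\]

For real $\omega$, let $v(p)=\sin p\omega_1$ for $p\ge1$ and $v(p)=0$
for $p\le0$. Extended by zero, $\varphi_1$ is $v$ passed through the
filter $\alpha_1g(z)$. The filter $\frac12(z+z^{-1})-\cos\omega_1$
sends $v$ to an impulse at $p=0$. By \eqref{eq:divdiff} and
\eqref{eq:wh}, the filter $f(\cdot\,,\omega_2)-f(\omega)$ therefore
sends $\varphi_1$ to a multiple of the coefficient sequence of
$1/g(z^{-1})$. That sequence vanishes for $p\ge1$, which is the
eigenvalue equation. All filters here have summable coefficients, so
their order is immaterial.
\end{proof}

Products of edge modes differ from their translation-invariant part by
the \emph{defect}
\[
D_a(p,q;\omega)=2\varphi_a(p;\omega)\varphi_a(q;\omega)
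-\cos\big((p-q)\omega_a\big).
\]
It is small against any analytic weight, and it integrates to zero
against the two weights that we need.

\begin{lemma}[The defect]
\label{lem:defect}
Let $\omega_2$ be real. If $G(\omega_1)$ is periodic, holomorphic, and
bounded by $1$ for $|\mathrm{Im}\,\omega_1|\le\delta$, then
\begin{equation}
\Big|\int_{-\pi}^{\pi}D_1(p,q;\omega)\,G(\omega_1)\,d\omega_1\Big|
\le Ce^{-\delta(p+q)} .
\label{eq:small}
\end{equation}
Moreover,
\begin{equation}
\int_{-\pi}^{\pi}D_1(p,q;\omega)\,f(\omega)^{k}\,d\omega_1=0,
\qquad k=0,1 .
\label{eq:zero}
\end{equation}
The same holds with the coordinates exchanged.
\end{lemma}

\begin{proof}
By \eqref{eq:layer},
\[
D_1=-\cos\big((p+q)\omega_1+2\theta_1\big)
+2\eta_1(p)\sin(q\omega_1+\theta_1)
+2\eta_1(q)\sin(p\omega_1+\theta_1)+2\eta_1(p)\eta_1(q).
\]
Write the sines and the cosine as exponentials, and move each contour
to the line $\mathrm{Im}\,\omega_1=\pm\delta$ on which its exponential
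is small. With the bound on $\eta_1$, this proves \eqref{eq:small}.

Now let $\T=\T(\omega_2)$ and
$[\M]_{p,q}=\frac1\pi\int_{-\pi}^{\pi}\varphi_1(p)\varphi_1(q)\,d\omega_1$.
By \eqref{eq:small} with $G=1$, the symmetric operator $\M-\I$ on
$\ell^2$ is Hilbert--Schmidt. By Lemma~\ref{lem:modes},
\begin{equation}
[\T\M]_{p,q}=\frac1\pi\int_{-\pi}^{\pi}
f(\omega)\,\varphi_1(p)\varphi_1(q)\,d\omega_1 .
\label{eq:TM}
\end{equation}
This is symmetric in $p,q$, so $\T$ commutes with $\M-\I$. If
$\M\ne\I$, then $\M-\I$ has a nonzero eigenvalue. Its eigenspace is
finite-dimensional and invariant under $\T$, so $\T$ has an
eigenvector in $\ell^2$. But a self-adjoint Toeplitz operator with a
bounded nonconstant symbol has no eigenvalues, by the theorem of
Hartman and Wintner~\cite{hartman}. Thus $\M=\I$, which is
\eqref{eq:zero} for $k=0$. Equation \eqref{eq:TM} then gives the case
$k=1$.
\end{proof}

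\subsection{Two edges meeting at a corner}

For a pixel $p$ of the quadrant $p_1,p_2\ge1$, set
$\psi_p(\omega)=\varphi_1(p_1;\omega)\,\varphi_2(p_2;\omega)$. Each
factor depends on both frequencies, so these modes do not form a
tensor-product basis. Let $r_1=r$, and let $r_0$ be the unit impulse
at the origin.

\begin{proposition}[Corner identity]
\label{prop:quadrant}
For $k=0,1$ and all $p,q$ in the quadrant,
\[
\frac1{\pi^2}\int_{[-\pi,\pi]^2}f(\omega)^k\,\psi_p(\omega)\psi_q(\omega)\,d\omega
=r_k(p-q)+O\big(e^{-\delta(|p|+|q|)/2}\big).
\]
\end{proposition}

\begin{proof}
Abbreviate $c_a=\cos((p_a-q_a)\omega_a)$ and
$D_a=D_a(p_a,q_a;\omega)$. The left side is
\[
\frac1{4\pi^2}\int f^k\,(c_1+D_1)(c_2+D_2)\,d\omega .
\]
The term $c_1c_2$ gives $r_k(p-q)$. The term $D_1c_2$ vanishes by
\eqref{eq:zero}, because $c_2$ does not depend on $\omega_1$. The term
$c_1D_2$ vanishes likewise.

It remains to bound $\int f^kD_1D_2$. When $\omega_2$ is real and
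$|\mathrm{Im}\,\omega_1|\le\delta$, the function $f^kD_2$ is bounded
uniformly in $p_2,q_2$, by \eqref{eq:layer}. Hence \eqref{eq:small}
bounds the integral by $Ce^{-\delta(p_1+q_1)}$. By symmetry it is also
bounded by $Ce^{-\delta(p_2+q_2)}$. Take the geometric mean of the two
bounds.
\end{proof}

\subsection{Four edges}

A mode must fit between both pairs of opposite edges. This leads to
the \emph{coupled phase equations}
\begin{equation}
(n+1)\,\omega_1+2\theta_1(\omega_1,\omega_2)=m_1\pi,\qquad
(n+1)\,\omega_2+2\theta_2(\omega_1,\omega_2)=m_2\pi,
\qquad m\in\mathcal B .
\label{eq:phase}
\end{equation}
Write $\theta=(\theta_1,\theta_2)$.

\begin{lemma}[Frequency warp]
\label{lem:warp}
There is $n_0$, depending only on the source, with the following
property. For $n\ge n_0$, the equation
$\omega+2\theta(\omega)/(n+1)=\kappa$ has a holomorphic solution
$\omega(\kappa)$ on $\mathcal D_\delta$, with values in
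$\mathcal D_{2\delta}$, such that $\omega(\kappa)-\kappa$ is periodic.
The component $\omega_a$ is odd in $\kappa_a$ and even in the other
variable. The Jacobian
$J(\kappa)=\det(\partial\omega/\partial\kappa)$ is even in each
variable and equals $1+O(1/n)$. On real arguments, $\omega(\cdot)$ is
a diffeomorphism of the torus, and $\omega^{(m)}=\omega(\kappa_m)$ is
the unique real solution of \eqref{eq:phase}.
\end{lemma}

\begin{proof}
The phases and their first derivatives are bounded on
$\mathcal D_{3\delta/2}$. For large $n$, the map
$\omega\mapsto\kappa-2\theta(\omega)/(n+1)$ is therefore a contraction
of the polydisc of radius $\delta/2$ about any
$\kappa\in\mathcal D_\delta$. For real $\kappa$ it is also a
contraction of $\mathbb R^2$. The iteration converges uniformly, so
the fixed point is holomorphic in $\kappa$. Periodicity and the
symmetries follow from uniqueness. Finally,
$J=\det\big(\I+2\theta'(\omega)/(n+1)\big)^{-1}$.
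\end{proof}

\begin{remark}[Markov sources]
For the first-order Gauss--Markov field, $b_1$ is proportional to
$|1-\varrho e^{\ii\xi}|^{-2}$, where $\varrho=\varrho(\omega_2)$ is
the root in $(-1,1)$ of
$\varrho+\varrho^{-1}=2(1-\gamma_2\cos\omega_2)/\gamma_1$. Hence
$g(z)=1-\varrho z$, $\eta_1=0$, and
\[
\theta_1(\omega)=\arg\big(1-\varrho(\omega_2)\,e^{-\ii\omega_1}\big).
\]
This is the AR(1) phase of~\cite{reznikdirect,reznikexact}, with a
correlation coefficient that depends on the other frequency. For the
separable source $\rho^{|t_1|+|t_2|}$ the same formula holds with
$\varrho=\rho$. The equations \eqref{eq:phase} then decouple, and the
modes are exact eigenvectors.
\end{remark}

\section{The factorization of the KLT}
\label{sec:fact}

Let $n\ge n_0$. We sample the quadrant modes at the solutions of
\eqref{eq:phase} and continue them to the whole block by reflection.
For $p\in\mathcal B$, put
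\[
\chi_p(\kappa)=J(\kappa)^{1/2}\,\psi_p(\omega(\kappa)),
\qquad \hat p_a=\min(p_a,\,n+1-p_a),
\]
and define matrices of order $N$ by
\begin{equation}
[\Psi]_{p,m}=\frac{2}{n+1}\,\chi_{\hat p}(\kappa_m)
\prod_{a:\,p_a>(n+1)/2}(-1)^{m_a+1},
\qquad
\Lambda=\mathop{\mathrm{diag}}_{m\in\mathcal B}f(\omega^{(m)}),
\qquad
\HH=\Psi\,\SM .
\label{eq:Psi}
\end{equation}
Thus $\Psi=\HH\SM$. We first show that $\HH$ is a local filter, and
then that $\Psi$ diagonalizes $\R$ except at the corners.

\begin{lemma}[Locality]
\label{lem:local}
For $p,l\in\mathcal B$, both $[\HH]_{p,l}$ and
$[\SM\Lambda\SM]_{p,l}$ are $O(e^{-\delta|p-l|})$.
\end{lemma}

\begin{proof}
The function $\chi_p$ is periodic and odd in each variable. We claim
that
\begin{equation}
\chi_p(\kappa)=\sum_{\sigma\in\{\pm1\}^2}
e^{\ii(\sigma_1p_1\kappa_1+\sigma_2p_2\kappa_2)}A_{p,\sigma}(\kappa),
\label{eq:amplitude}
\end{equation}
with $A_{p,\sigma}$ periodic, holomorphic, and bounded by $C$ on
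$\mathcal D_\delta$. Indeed, in \eqref{eq:layer},
\[
p_a\omega_a+\theta_a
=p_a\kappa_a+\Big(1-\frac{2p_a}{n+1}\Big)\theta_a ,
\]
and the last term is bounded because $p_a\le n$. The function
$e^{-\ii p_a\kappa_a}\eta_a(p_a;\omega)$ is bounded on
$\mathcal D_\delta$ as well. This proves \eqref{eq:amplitude}, and so
the Fourier coefficients obey
\[
|\widehat\chi_p(t)|\le
C\exp\Big(-\delta\sum_a\big|\,|t_a|-p_a\big|\Big).
\]
By oddness, a sum over $\mathcal B$ can be completed to a full period
of the grid $\kappa_m$. The aliasing formula then gives
\begin{equation}
\frac4{(n+1)^2}\sum_{m\in\mathcal B}\chi_p(\kappa_m)
\sin(l_1\kappa_{m,1})\sin(l_2\kappa_{m,2})
=-4\sum_{\nu\in\mathbb Z^2}\widehat\chi_p\big(l+2(n+1)\nu\big).
\label{eq:alias}
\end{equation}
Since $1\le l_a,p_a\le n$,
\[
\big|\,|l_a+2(n+1)\nu_a|-p_a\big|
\ge|l_a-p_a|+2(n+1)\max(|\nu_a|-1,\,0).
\]
Hence \eqref{eq:alias} is $O(e^{-\delta|p-l|})$. If $p=\hat p$, it is
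exactly $[\HH]_{p,l}$. The other rows reduce to this case, because
$(-1)^{m_a+1}\sin(l_a\kappa_{m,a})=\sin((n+1-l_a)\kappa_{m,a})$.

The function
$f(\omega(\kappa))\sin(p_1\kappa_1)\sin(p_2\kappa_2)$ is also odd in
each variable and of the form \eqref{eq:amplitude}. Using it in place
of $\chi_p$ gives the bound for $\SM\Lambda\SM$.
\end{proof}

\begin{theorem}[Only the corners remain]
\label{thm:corner}
For a monotone source and $n\ge n_0$, the matrices
$\E_0=\Psi\Psi^T-\I$ and $\E_1=\Psi\Lambda\Psi^T-\R$ satisfy
\begin{equation}
\big|[\E_k]_{p,q}\big|\le Ce^{-c(d(p)+d(q))},
\qquad p,q\in\mathcal B,\quad k=0,1,
\label{eq:corner}
\end{equation}
with $C$ and $c$ independent of $n$.
\end{theorem}

\begin{proof}
Since $d\le n+1$, any error $O(e^{-cn})$ is acceptable in
\eqref{eq:corner}.

\emph{Distant pixels.} We have
$\Psi\Lambda^k\Psi^T=\HH(\SM\Lambda^k\SM)\HH^T$. By
Lemma~\ref{lem:local}, its entries are $O(e^{-\delta|p-q|/2})$. The
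entries $r_k(p-q)$ also decay exponentially. This settles all pairs
with $|p-q|>(n+1)/2$.

\emph{Choosing a corner.} For any other pair and each $a$, either
$p_a,q_a\le\frac34(n+1)$ or $p_a,q_a\ge\frac14(n+1)$. If the first
alternative holds, put $p_a'=p_a$ and $q_a'=q_a$. Otherwise put
$p_a'=n+1-p_a$ and $q_a'=n+1-q_a$. All primed coordinates are then at
most $\frac34(n+1)$. At $\omega=\omega^{(m)}$, the phase equations
give
\[
\sin\big((n+1-j)\omega_a+\theta_a\big)
=(-1)^{m_a+1}\sin(j\omega_a+\theta_a).
\]
By \eqref{eq:layer}, it follows that
\[
\varphi_a(n+1-j;\omega^{(m)})
=(-1)^{m_a+1}\varphi_a(j;\omega^{(m)})+O(e^{-cn}),
\qquad \tfrac14(n+1)\le j\le\tfrac34(n+1).
\]
Comparing with \eqref{eq:Psi}, we obtain
$[\Psi]_{p,m}=\pm\frac2{n+1}\big(\chi_{p'}(\kappa_m)+O(e^{-cn})\big)$
and the same formula for $q$. The sign is the same in both: it is the
product of $(-1)^{m_a+1}$ over the reflected coordinates. As the
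$\chi$'s are bounded on real arguments,
\[
[\Psi\Lambda^k\Psi^T]_{p,q}
=\frac4{(n+1)^2}\sum_{m\in\mathcal B}G(\kappa_m)+O(e^{-cn}),
\qquad
G(\kappa)=f(\omega(\kappa))^k\chi_{p'}(\kappa)\chi_{q'}(\kappa).
\]

\emph{From the sum to the integral.} The function $G$ is even in each
variable and vanishes when some $\kappa_a\in\pi\mathbb Z$. The main
term above is therefore
$4\sum_{\nu\in\mathbb Z^2}\widehat G(2(n+1)\nu)$. By
\eqref{eq:amplitude}, $G$ is a sum of sixteen exponentials, with
frequencies at most $\frac32(n+1)$ in each coordinate, multiplied by
bounded holomorphic amplitudes. Hence
$|\widehat G(2(n+1)\nu)|\le Ce^{-\delta(n+1)|\nu|/2}$, and the terms
with $\nu\ne0$ contribute $O(e^{-cn})$. In the remaining term, the
factor $J$ allows us to change variables from $\kappa$ to $\omega$.
Proposition~\ref{prop:quadrant} then gives
\[
4\widehat G(0)=\frac1{\pi^2}\int_{[-\pi,\pi]^2}
f^k\,\psi_{p'}\psi_{q'}\,d\omega
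=r_k(p'-q')+O\big(e^{-\delta(|p'|+|q'|)/2}\big).
\]
Finally, $r_k(p'-q')=r_k(p-q)$ by \eqref{eq:decay}, while
$|p'|\ge d(p)$ and $|q'|\ge d(q)$.
\end{proof}

The theorem does not assert that individual columns of $\Psi$ are
close to eigenvectors of $\R$, since the corners can mix modes with
nearby eigenvalues. It shows that the perturbation responsible for
this mixing has small rank.

\begin{corollary}[Diagonal plus low rank]
\label{cor:lowrank}
For a monotone source and $n\ge n_0$, there is an orthogonal matrix
$\U$ with the following property. For each integer $L\ge1$, with
$\eps_L=Ce^{-cL}$, there are a matrix $\Z$ of rank at most $2L^2$,
orthonormal vectors $z_1,\dots,z_K$ with $K\le6L^2$, and scalars
$|\sigma_j|\le2\max f$, such that
\begin{equation}
\|\U-\HH\SM-\Z\|\le\eps_L,
\qquad
\Big\|\U^T\R\U-\Lambda-\sum_{j=1}^K\sigma_jz_jz_j^T\Big\|\le\eps_L .
\label{eq:lowrank}
\end{equation}
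\end{corollary}

\begin{proof}
At most $2L^2$ pixels have $d(p)\le L$. By \eqref{eq:corner}, setting
the other rows and columns of $\E_k$ to zero changes it by
$O(e^{-cL})$ in Frobenius norm. Thus each $\E_k$ is within
$O(e^{-cL})$ of a matrix of rank at most $2L^2$.

In particular, all but $2L^2$ singular values of $\Psi$ are
$1+O(e^{-cL})$. Let $\U$ be obtained from a singular value
decomposition of the square matrix $\Psi$ by replacing every singular
value by $1$. Let $\Z$ be the part of $\U-\Psi$ belonging to the
exceptional singular values. This gives the first bound.

Next,
\[
\U\Lambda\U^T-\R=(\U-\Psi)\Lambda\U^T+\Psi\Lambda(\U-\Psi)^T+\E_1 ,
\]
and $\|\Psi\|\le C$ by Lemma~\ref{lem:local}. The right side is within
$O(e^{-cL})$ of a matrix of rank at most $6L^2$. Consequently the
symmetric matrix $\U^T\R\U-\Lambda$ has at most $6L^2$ eigenvalues
whose modulus exceeds $\eps_L$. Its norm is at most $2\max f$. Keeping
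those terms of its spectral decomposition gives the second bound.
\end{proof}

\begin{remark}[Eigenvalues]
Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\R$, and
let $f_1\ge\dots\ge f_N$ be the values $f(\omega^{(m)})$ in decreasing
order. By \eqref{eq:lowrank} and Weyl's inequalities,
\[
f_{j+6L^2}-\eps_L\;\le\;\lambda_j\;\le\;f_{j-6L^2}+\eps_L
\]
whenever the indices are in range. The phase equations thus locate the
whole spectrum to any fixed inverse power of $n$, up to a shift of
$O(\log^2n)$ places among the $n^2$ eigenvalues.
\end{remark}

\section{Implementing the correction factors}
\label{sec:impl}

\subsection{One correction}

The $K$ rank-one terms in \eqref{eq:lowrank} are removed one at a
time. The following lemma combines standard deflation~\cite{bunch}
with hierarchical summation in the manner
of~\cite{barneshut,greengard,gu}. We include the proof because the
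bound must hold for arbitrarily clustered eigenvalues. Rounding the
diagonal to a grid makes this elementary.

\begin{lemma}[Cauchy stage]
\label{lem:stage}
Let $0<h\le\frac12$, and let $\D$ be diagonal of order $N$, with
entries in $h\mathbb Z\cap[-C,C]$. For any real $\sigma$ and any
vector $z$, there is an orthogonal $\Q$ such that
$\Q(\D+\sigma zz^T)\Q^T$ is diagonal and a matrix within $h$ of $\Q$
can be applied in $O(N\log^2(1/h))$ operations.
\end{lemma}

\begin{proof}
We may assume $\sigma\ne0$. Within each group of equal diagonal
entries, rotate the components of $z$ onto one coordinate. This takes
fewer than $N$ plane rotations in all, and leaves $\D$ unchanged.
Coordinates on which $z$ now vanishes need no further work. There
remain $N'\le\min(N,\,2C/h+1)$ distinct entries $d_j$, with nonzero
weights $w_j$. The eigenvalues $\mu_i$ of this reduced problem differ
from all the $d_j$, and its orthogonal eigenvector matrix has entries
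$\gamma_iw_j/(\mu_i-d_j)$, where $\gamma_i$ normalizes row
$i$~\cite{bunch}.

Cover $[-C,C]$ by a hierarchy of half-open dyadic intervals with
lengths $h,2h,4h,\dots$. There are $O(\log(1/h))$ levels, with at most
two intervals on the top level. For each $\mu_i$, select the maximal
intervals whose distance from $\mu_i$ is at least their length. There
are $O(1)$ of these per level. They cover all but $O(1)$ of the $d_j$,
and the uncovered terms are summed directly.

If $d$ lies in a selected interval with center $y$, then
$|d-y|\le|\mu_i-y|/3$. The first $P$ terms of
\[
\frac1{\mu_i-d}=\sum_{t\ge0}\frac{(d-y)^t}{(\mu_i-y)^{t+1}}
\]
therefore have relative error at most $3^{-P}$. For an input $x$,
compute the moments $\sum_jw_jx_j(d_j-y)^t$, $t<P$, of all occupied
intervals, and then evaluate the truncated expansions. Both steps take
$O(N'P\log(1/h))$ operations. Every entry of an orthogonal matrix of
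order $N'$ is reproduced with relative error at most $3^{-P}$, so the
error in Frobenius norm is at most $3^{-P}\sqrt{N'}$. This is at most
$h$ for some $P=O(\log(1/h))$.
\end{proof}

\subsection{The complete transform and its operation count}

\begin{theorem}[Fast KLT]
\label{thm:main}
Let the source be monotone, that is, let it satisfy \eqref{eq:decay}
and \eqref{eq:monotone}. For every $n\ge1$ and every
$\eps\in(0,\frac12]$ there are an orthogonal matrix $\W$, a diagonal
matrix $\Lambda'$ with nonincreasing entries, and a matrix $\F$ such
that
\begin{equation}
\|\W\R\W^T-\Lambda'\|\le\eps,\qquad\|\F-\W\|\le\eps .
\label{eq:final}
\end{equation}
The matrix $\F$ can be applied with at most one two-dimensional DST-I
and $O(N\log^4(1/\eps))$ further operations. The implied constant
depends only on the source.
\end{theorem}

\begin{proof}
For $n<n_0$, apply the exact KLT as a dense matrix. Let $n\ge n_0$.
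Let $\HH_L$ retain the entries of $\HH$ with $|p-l|\le L$. By
Lemma~\ref{lem:local}, the absolute row and column sums of
$\HH-\HH_L$ are $O(e^{-cL})$. After adjusting the constants in
$\eps_L$, we therefore have $\|\HH-\HH_L\|\le\eps_L$. Choose
$L=O(\log(1/\eps))$ with $\eps_L\le\eps/8$, and apply
Corollary~\ref{cor:lowrank}. The matrix
\[
\F_0=\SM\,\HH_L^T+\Z^T
\]
is within $2\eps_L$ of $\U^T$. It costs one DST-I and $O(NL^2)$
operations.

Put $h=\eps/(24L^2)$, so that $Kh\le\eps/4$, and let
$\A_j=\Lambda+\sum_{i\le j}\sigma_iz_iz_i^T$. Starting from
$\V_0=\I$ and $\Lambda_0=\Lambda$, we construct orthogonal $\V_j$ and
diagonal $\Lambda_j$ with
\begin{equation}
\|\V_j\A_j\V_j^T-\Lambda_j\|\le jh .
\label{eq:induct}
\end{equation}
Given these for $j-1$, round the entries of $\Lambda_{j-1}$ to
$h\mathbb Z$, obtaining $\D_j$. These entries are bounded by a
constant of the source, since $\|\A_{j-1}\|\le3\max f$. Let $\Q_j$ be
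the matrix of Lemma~\ref{lem:stage} for
\[
\D_j+\sigma_j(\V_{j-1}z_j)(\V_{j-1}z_j)^T,
\]
let $\Lambda_j$ be the resulting diagonal matrix, and put
$\V_j=\Q_j\V_{j-1}$. The only new error is the rounding, so
\eqref{eq:induct} holds for $j$.

Set $\W=\V_K\U^T$ and $\Lambda'=\Lambda_K$. By \eqref{eq:lowrank} and
\eqref{eq:induct},
$\|\W\R\W^T-\Lambda'\|\le\eps_L+Kh\le\eps$. Let $\F$ be $\F_0$
followed by the approximations to $\Q_1,\dots,\Q_K$ from
Lemma~\ref{lem:stage}. Then
\[
\|\F-\W\|\le(1+2\eps_L)(1+h)^K-1\le e^{\eps/2}-1\le\eps .
\]
Because $\log(1/h)=O(\log(1/\eps))$, the corrections cost
$O(KN\log^2(1/h))=O(N\log^4(1/\eps))$ operations. A final permutation,
which can be absorbed into the last stage, orders the outputs.
\end{proof}

Table~\ref{tab:ops} lists the stages. Transposing the flow graph
applies $\F^T$, which is within $\eps$ of $\W^{-1}$, at the same order
of cost.

\begin{table}[t]
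\caption{Operation counts for the factorization \eqref{eq:mainres} on
a block of $N$ pixels, with $L=O(\log(1/\eps))$. All coefficients are
computed offline from the covariance.}
\label{tab:ops}
\centering
\begin{tabular}{lll}
\toprule
Stage & Role & Operations\\
\midrule
Local filter $\HH_L^T$ & accounts for the four edges & $O(NL^2)$\\
Sine transform $\SM$ & fixed core & $O(N\log N)$\\
Low-rank term $\Z^T$ & restores orthogonality & $O(NL^2)$\\
Corrections $\Q_1,\dots,\Q_K$ & account for the four corners & $O(NL^4)$\\
\bottomrule
\end{tabular}
\end{table}

The backward error in \eqref{eq:final} controls both the basis vectors
and the coding performance.

\begin{corollary}[Eigenvectors and coding loss]
\label{cor:loss}
Let $\W$ be as in Theorem~\ref{thm:main}. For every $\gamma>0$, its
$j$th row is within $2\eps/\gamma$ of the span of the eigenvectors of
$\R$ whose eigenvalues differ from $\lambda_j$ by less than $\gamma$.
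If $f_{\min}=\min f>0$ and $\eps\le f_{\min}/4$, the high-rate
Gaussian coding loss of $\W$ relative to the KLT, over the entire
block, satisfies
\[
0\le\frac12\ln\frac{\prod_j[\W\R\W^T]_{j,j}}{\det\R}
\le\frac{2N\eps^2}{f_{\min}^2}.
\]
\end{corollary}

\begin{proof}
Weyl's inequality gives $|[\Lambda']_{j,j}-\lambda_j|\le\eps$. The
$j$th row $w$ thus satisfies $\|(\R-\lambda_j\I)w\|\le2\eps$, which
implies the first claim.

For the second, write $\W\R\W^T=\D^{1/2}(\I+\E)\D^{1/2}$, where $\D$
is the diagonal part of the left side. The entries of $\D$ are at
least $f_{\min}$. Hence $\E$ has trace zero and
$\|\E\|\le2\eps/f_{\min}\le\frac12$. The loss equals
$\frac12\sum(x-\ln(1+x))$, summed over the eigenvalues $x$ of $\E$,
and $0\le x-\ln(1+x)\le x^2$ for $|x|\le\frac12$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Separability is not needed for a fast KLT. For every monotone source,
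including the isotropic image model at every $\rho\in(0,1)$, the block
covariance is diagonalized to accuracy $\eps$ by a local filter, a
fixed sine transform, and corrections whose number depends on $\eps$
but not on the block size. At any fixed accuracy the work beyond the
sine transform is linear in the number of pixels. At any
inverse-polynomial accuracy the total is $O(N\log^4N)$. The reason is
the cancellation in Proposition~\ref{prop:quadrant}: the defect of one
edge integrates to zero, and the product of two defects is
concentrated where the edges meet.

The result is asymptotic. We have not tracked how the constants grow
with the correlation length, and we claim no saving at small sizes
such as $8\times8$. The counts exclude the offline design and assume
exact arithmetic. The two structural hypotheses also have a definite
role: together they ensure that reflection at an edge only reverses
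one component of the frequency. For obliquely oriented correlation, or
for spectra that are not monotone, repeated reflections can connect
many frequencies. Whether such sources also have a near-linear KLT is
left open.

\end{document}
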